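\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{7pt}{7pt}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Market Scoring Rules under Budget Limits:\\ A Sharp Impossibility Theorem without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fortnow and Sami proved that no differentiable, quasiconcave market scoring rule always leads a budget-limited trader straight towards her belief, either for unrestricted beliefs over three or more outcomes or for two independent binary events. We remove their regularity assumptions and determine the size of the unavoidable error.

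Take $n$ outcomes, any family of full-support beliefs with $d\ge2$ parameters, and any scoring rule under which optimal trades exist. We prove that, for almost every belief, the worst-case angle between an optimal move and the remaining way to the belief is at least the optimal radius for covering the unit sphere of $\R^d$ by $n$ caps. For every $n>d$, no larger bound holds for all families and rules. Finiteness is essential: we give a market scoring rule, settled by a continuous lottery, under which every optimal move is straight.
\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction market turns the opinions of its traders into a public forecast. In Hanson's market scoring rule~\cite{Hanson}, a trader replaces the current forecast by one of her own, and is later paid the difference between the two scores. A risk-neutral trader who trades once and has enough money will report her belief. If she cannot cover the worst-case loss of that trade, she has to stop short. The market designer would like her to stop on the segment joining the current forecast to her belief, so that others can read the direction of her belief from her trade.

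Fortnow and Sami~\cite{FS} call this \emph{budget-constrained truthfulness}. They proved that it is impossible for differentiable, quasiconcave rules in two settings, and left the relaxation of these assumptions to future work. Their theorems also leave room for a rule whose trades are very nearly straight, or for a better family of beliefs. We therefore ask: with complete freedom to choose the rule and the family, how straight can the trades be made?

Suppose that a trader with belief $p$ moves the market from $r$ to $q$. We call the angle between $q-r$ and $p-q$ the \emph{deflection} of her trade. It is the error in direction made by an observer who extrapolates the trade in order to find her belief. Let $\rho(n,d)$ be the least angular radius with which $n$ caps can cover the unit sphere of $\R^d$.

Our main result, Theorem~\ref{thm:main}, concerns $n$ outcomes and full-support beliefs described by $d\ge2$ parameters. Under any scoring rule for which optimal trades exist, almost every belief has worst-case deflection at least $\rho(n,d)$. The worst case is taken over starting forecasts, budgets and optimal reports. Neither the rule nor the family needs to be continuous, or even measurable. The bound takes the following values in familiar markets:
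\begin{itemize}
\item For unrestricted beliefs about an election with $k\ge3$ candidates, it is $\arccos\frac1{k-1}$. This is $60^\circ$ for three candidates, and tends to $90^\circ$.
\item For two independent binary events, it is $45^\circ$.
\item For any number $d\ge2$ of independent binary events, it is at least $30^\circ$, even though the rule may treat all $2^d$ outcomes differently.
\end{itemize}
The first two cases contain the impossibility theorems of Fortnow and Sami~\cite[Theorems 4 and 10]{FS}. Theorem~\ref{thm:sharp} shows that the constants in these two cases are optimal, and that the general bound is optimal for every $n>d$.

After setting up the model in section~\ref{sec:model}, we prove these two theorems in section~\ref{sec:main}. Section~\ref{sec:more} gives further conclusions for continuously differentiable rules, and a qualitative impossibility for proper markets that keep more state than their price. In section~\ref{sec:mechanism} we add artificial outcomes by means of a lottery, and determine, up to the number of real outcomes, how many are needed for a given deflection. Section~\ref{sec:discussion} discusses extensions and limitations.

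\subsection{Related Work}
The natural budget constraint and the straight-line question come from Fortnow and Sami~\cite{FS}. So does the idea of comparing two trades that are limited by the same outcome. They compare two beliefs through first-order conditions. We hold the belief fixed and compare sets of affordable reports by inclusion, which needs no derivatives.

The closest later work is that of Devanur, Dud\'ik, Huang and Pennock~\cite{DDHP}. For markets with a convex differentiable cost function, they characterize optimal budget-limited trades, show that the new price lies in the convex hull of the belief and the outcomes with tight constraints, and rederive the qualitative impossibility. Our bound is quantitative, and applies to curved families of beliefs and to nonconvex trading problems. The computation in Theorem~\ref{thm:sharp} uses their optimality condition in the quadratic case. Budget-limited traders have also been studied in exponential family markets~\cite{AKLS} and in an axiomatic treatment of scoring rule markets~\cite{FW}.

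Lotteries have a history in both elicitation and budgeted mechanism design. Allen~\cite{Allen} used them to neutralize risk aversion, and random payments deter bidders from overstating their budgets in auctions~\cite{BCMX}. We use randomness in a related way, to shape the set of affordable trades. Our result on side bets rests on the polyhedral approximation of the ball by Ben-Tal and Nemirovski~\cite{BTN}, on the vertex counting that they use for their lower bound, and on the slack representation of polytopes~\cite{Yannakakis}.

\section{Model}\label{sec:model}
\paragraph*{Outcomes and Distributions}
There are $n$ outcomes. Forecasts are the points of a set $Q\subseteq\R^d$, where $d\ge2$. Each $p\in Q$ stands for a distribution $\hat p$ on the outcomes, and we call $p$ \emph{positive} if all entries of $\hat p$ are positive. The map $p\mapsto\hat p$ is arbitrary. For unrestricted beliefs, $Q$ is the probability simplex, viewed in its own affine hull, and $d=n-1$. For independent binary events, $Q=[0,1]^d$ and $n=2^d$. The terms ``null'' and ``almost every'' refer to Lebesgue measure on $\R^d$.

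\paragraph*{Scoring Rules and Budgets}
A scoring rule is any function $S:Q\to\R^n$. (A report with a score of $-\infty$ is never affordable, and we omit it from $Q$.) An agent with belief $p$ values the report $q$ at $f_p(q)=\hat p\cdot S(q)$. The rule is \emph{strictly proper} if each $f_p$ is maximized only at $p$. Following~\cite{FS}, the budget needed to move from $r$ to $q$, and the set of reports affordable with budget $b>0$, are
\[
\nb(r,q)=\max_i\,[S_i(r)-S_i(q)],\qquad F(r,b)=\{q\in Q: S(q)\ge S(r)-b\one\}.
\]
Vector inequalities are coordinatewise. We write $T(r,q)$ for the set of outcomes that attain the maximum in $\nb(r,q)$. A report is \emph{optimal} for $(p,r,b)$ if it maximizes $f_p$ over $F(r,b)$.

\paragraph*{Deflection}
Let $\angle(v,w)\in[0,\pi]$ be the Euclidean angle between $v$ and $w$, taken to be $0$ if either vector is zero.
\begin{definition}
The {\bf deflection} $\delta(p)$ of a belief $p$ is the supremum of $\angle(q-r,\,p-q)$ over all $r\in Q$, all $b>0$, and all reports $q$ that are optimal for $(p,r,b)$. If some $(p,r,b)$ has no optimal report, we set $\delta(p)=\pi$.
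\end{definition}
Budget-constrained truthfulness requires the optimal report to exist and to lie between $r$ and $p$. It therefore implies that $\delta$ is identically zero.

\paragraph*{Covering the Sphere}
The number $\rho(n,d)$ is the least $\theta$ for which there are unit vectors $u_1,\dots,u_n\in\R^d$ such that every unit vector is within angle $\theta$ of some $u_i$. For $\theta<\pi/2$, this says that the convex hull of the $u_i$ contains $(\cos\theta)B$, where $B$ is the closed unit ball. We use three standard facts:
\begin{equation}\label{eq:cover}
\rho(n,2)=\frac\pi n,\qquad \rho(d+1,d)=\arccos\frac1d,\qquad
\rho(n,d)\le\theta\le\frac\pi2\ \Longrightarrow\ n\ge\frac{2}{\sin^{d-1}\theta}.
\end{equation}
The first is immediate. The value in the second is attained by the regular simplex. Conversely, in any simplex containing the origin, some barycentric coordinate $w_i$ of the origin is at most $1/(d+1)$. The same coordinate of $-(\cos\theta)u_i$ is $w_i-(1-w_i)\cos\theta$, which is nonnegative only if $\cos\theta\le1/d$. The third fact holds because a cap of radius $\theta$ occupies at most a fraction $\frac12\sin^{d-1}\theta$ of the sphere.

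\section{An impossibility result for arbitrary rules and belief families}\label{sec:main}
The plan is to fix a belief $p$, and to consider agents whose budgets fall just short of reaching it. We will show that starting points with the same worst outcomes lead to the same optimal reports. If the deflection is small, such starting points must lie in nearly the same direction from $p$. Since the starting points surround $p$, this produces a covering of the sphere.

The first lemma extracts all the regularity that we need from the existence of optimal reports.

\begin{lemma}\label{lem:stable}
Let $p$ be positive, with $\delta(p)<\pi$.
\begin{enumerate}
\item[(a)] $f_p(q)<f_p(p)$ for every $q\ne p$.
\item[(b)] If the vectors $S(q_j)$ are bounded below and $f_p(q_j)\to f_p(p)$, then $S(q_j)\to S(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start at $r=p$, with a budget large enough to afford $q$. An optimal report exists. Any optimal report other than $p$ would have deflection $\pi$, so $p$ is the only one.

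(b) The vectors $S(q_j)$ are bounded, because they are bounded below, $\hat p$ is positive, and $\hat p\cdot S(q_j)$ converges. Pass to any subsequence on which they converge, say to $z$. Then $\hat p\cdot z=f_p(p)$, and it suffices to show that $z=S(p)$.

Given $b>0$, choose $l$ such that $\|S(q_j)-z\|_\infty\le b/2$ for all $j\ge l$. All these $q_j$ belong to $F(q_l,b)$. An optimal report for $(p,q_l,b)$ thus has value at least $f_p(p)$, and by (a) it is $p$. In particular $p$ is affordable, so
\[
S(p)\ \ge\ S(q_l)-b\one\ \ge\ z-\tfrac32b\one .
\]
As $b$ was arbitrary, $S(p)\ge z$. The two vectors have the same expectation under the positive distribution $\hat p$, so they are equal.
\end{proof}

We next show that a single set of worst outcomes accounts for only one cap of directions.

\begin{lemma}\label{lem:cap}
Let $p$ be positive, with $\delta(p)<\pi$. Let $r_1,r_2,\ldots\in Q$ satisfy $S(r_l)\to S(p)$ and $\nb(r_l,p)>0$, and suppose that $T(r_l,p)$ is the same set $T$ for all $l$. Then there is a unit vector $u$ such that $\angle(p-r_l,u)\le\delta(p)$ for all large $l$.
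\end{lemma}
\begin{proof}
Subtracting a fixed vector from $S$ changes neither budgets nor preferences, so assume that $S(p)=0$. Put
\[
m_l=\nb(r_l,p),\qquad s_l=m_l\one-S(r_l).
\]
The vector $s_l$ is zero on $T$ and positive off $T$. Both $m_l$ and $s_l$ tend to zero. Hence there is an $l_0$ such that $m_l<m_1$ and $s_l\le s_1$ for $l\ge l_0$. For $0<t<m_l$, an agent at $r_l$ who is short by the amount $t$ can afford the set
\[
F_l(t):=F(r_l,m_l-t)=\{q\in Q: S(q)\ge t\one-s_l\}.
\]
Thus $F_l(t)\subseteq F_1(t)$ for $l\ge l_0$.

For $j\ge l_0$, let $q_j$ maximize $f_p$ over $F_1(m_j)$. The constraints on $T$ exclude $p$ from this set, so $q_j\ne p$. The set contains $r_j$, because $S(r_j)=m_j\one-s_j$. Therefore $0\ge f_p(q_j)\ge f_p(r_j)\to0$. Since $S(q_j)\ge-s_1$, Lemma~\ref{lem:stable}(b) gives $S(q_j)\to0$. Let $u$ be a limit point of the unit vectors $(p-q_j)/|p-q_j|$.

Now fix $l\ge l_0$. We claim that $q_j\in F_l(m_j)$ for all large $j$. On $T$, the constraints are those of $F_1(m_j)$. For $i\notin T$, the constraint is $S_i(q_j)\ge m_j-s_{l,i}$. Its left side tends to zero and its right side tends to $-s_{l,i}<0$, which proves the claim.

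As $q_j$ is best in the larger set $F_1(m_j)$, it is optimal for $(p,r_l,m_l-m_j)$. The vector $p-r_l$ is the sum of $q_j-r_l$ and $p-q_j$, and so
\[
\angle(p-r_l,\,p-q_j)\ \le\ \angle(q_j-r_l,\,p-q_j)\ \le\ \delta(p).
\]
Letting $j\to\infty$ along the subsequence that defines $u$ completes the proof.
\end{proof}

It remains to find suitable starting points in all directions. A discontinuous rule need not assign close scores to close forecasts, and ties could produce as many as $2^n-1$ sets of worst outcomes. The next lemma deals with both difficulties. It uses the Lebesgue density theorem for outer measure: an arbitrary set $A\subseteq\R^d$ has outer density one at almost every point of $A$. (This follows by applying the usual theorem to a measurable hull of $A$.)

\begin{lemma}\label{lem:density}
Let $E\subseteq Q$ be a set that is not null. There are $p\in E$ and $r_1,r_2,\ldots\in E\setminus\{p\}$ such that:
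\begin{enumerate}
\item $S(r_l)\to S(p)$;
\item every unit vector is a limit point of the sequence $(p-r_l)/|p-r_l|$;
\item the sets $T(r_l,p)$ take at most $n$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the non-null subsets of $E$, choose a set $E'$ that maximizes the number of pairs $(i,j)$ for which $S_i-S_j$ is constant on $E'$. Write $i\sim j$ for these pairs; this is an equivalence relation. If $i\not\sim j$, then every level set of $S_i-S_j$ in $E'$ is null, by maximality.

For each open box $C\subseteq\R^n$ with rational corners, let $E_C=E'\cap S^{-1}(C)$. There are countably many such boxes. By the density theorem, we can choose $p\in E'$ so that every $E_C$ containing $p$ has outer density one at $p$. Let $H$ be the set of $r\in E'$ such that $(S_i-S_j)(r)=(S_i-S_j)(p)$ for some $i\not\sim j$. This is a null set. Hence, whenever $S(p)\in C$, the set $E_C\setminus(H\cup\{p\})$ has outer density one at $p$, and so meets every nonempty open cone with apex $p$.

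Take rational boxes $C_l\ni S(p)$ with diameters tending to zero, and a dense sequence of unit vectors $v_l$. Choose $r_l\in E_{C_l}\setminus(H\cup\{p\})$ with $\angle(p-r_l,v_l)<1/l$. The first two properties follow. Coordinates $i$ and $j$ of $S(r_l)-S(p)$ are equal exactly when $i\sim j$. Therefore $T(r_l,p)$ is an equivalence class, which gives the third property.
\end{proof}

The three lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
For every set $Q\subseteq\R^d$ with $d\ge2$, every family $p\mapsto\hat p$ of distributions on $n$ outcomes, and every function $S:Q\to\R^n$,
\[
\delta(p)\ \ge\ \rho(n,d)\qquad\text{for almost every positive }p\in Q.
\]
In particular, if the positive beliefs do not form a null set, then no scoring rule is budget-constrained truthful.
\end{theorem}
\begin{proof}
Let $E$ be the set of positive $p$ with $\delta(p)<\rho(n,d)$, and suppose that $E$ is not null. Take $p$ and $r_1,r_2,\ldots$ from Lemma~\ref{lem:density}. Lemma~\ref{lem:stable}(a), applied to the belief $r_l\in E$, gives $\hat r_l\cdot[S(r_l)-S(p)]>0$. Hence $\nb(r_l,p)>0$.

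Split the sequence into at most $n$ parts according to $T(r_l,p)$, and discard the finite parts. By Lemma~\ref{lem:cap}, the directions of $p-r_l$ in each remaining part eventually lie in one closed cap of radius $\delta(p)$. Every unit vector is a limit point of these directions, so the caps cover the sphere. Thus $\delta(p)\ge\rho(n,d)$, contradicting $p\in E$. The last assertion holds because $\rho(n,d)>0$.
\end{proof}

The three numerical bounds in the introduction now follow from~(\ref{eq:cover}). We close the section by showing that the constant cannot be raised.

\begin{theorem}\label{thm:sharp}
For every $n>d\ge2$, there are a polytope $Q\subseteq B$ with $0$ in its interior, a family of distributions on $n$ outcomes that is positive on the interior of $Q$, and a strictly proper quadratic rule, such that
\[
\delta(p)\le\rho(n,d)+\arcsin|p|
\]
for all $p$ in a neighborhood of $0$. Up to a similarity of $\R^d$, the family can be taken to be the unrestricted one when $n=d+1$, and that of two independent binary events when $(n,d)=(4,2)$.
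\end{theorem}
\begin{proof}
Write $\rho=\rho(n,d)$, which is less than $\pi/2$ by~(\ref{eq:cover}). Let $\phi_1,\dots,\phi_n$ be the centers of an optimal covering, and let $Q$ be their convex hull. Choose $\hat p$ with $\sum_i\hat p_i\phi_i=p$, and with positive entries if $p$ is interior. The regular simplex, and the square with product distributions, give the two special cases. Set $S_i(q)=-|q-\phi_i|^2$, so that $f_p(q)$ equals $-|q-p|^2$ plus a term independent of $q$.

Let $\theta=\rho+\arcsin|p|$, and assume $\theta<\pi/2$. Given $r$ and $b$, minimize $|q-p|^2$ over all $q\in\R^d$ subject to $|q-\phi_i|^2\le|r-\phi_i|^2+b$ for all $i$. This convex program is strictly feasible at $r$. Its unique solution therefore satisfies $p-q=\sum_i\lambda_i(q-\phi_i)$, with multipliers $\lambda_i\ge0$ supported on the tight constraints. Thus $q$ is a convex combination of $p$ and the $\phi_i$. It lies in $Q$, so it is the optimal report, and
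\[
\Bigl(1+\sum_i\lambda_i\Bigr)(p-q)=\sum_i\lambda_i(p-\phi_i).
\]
Let $v=q-r$, which we may assume to be nonzero. The loss on outcome $i$ is $|q|^2-|r|^2-2\phi_i\cdot v$. A tight outcome therefore maximizes $-\phi_i\cdot v$, and the covering property gives $\angle(v,-\phi_i)\le\rho$. Also $\angle(-\phi_i,p-\phi_i)\le\arcsin|p|$. Hence $\angle(v,p-\phi_i)\le\theta$ for every tight $i$. The vectors within angle $\theta$ of $v$ form a convex cone, which must then contain $p-q$.
\end{proof}

\section{Impossibility results for smooth rules and for markets with hidden state}\label{sec:more}
We now vary the hypotheses in both directions. We begin with stronger assumptions, under which the failure is visible in very small trades.

Call a rule \emph{smooth} if it is strictly proper, continuous on $Q$, and continuously differentiable on the interior of $Q$; if every set $F(r,b)$ is compact; and if $p\mapsto\hat p$ is continuous and positive on the interior. Examples are the quadratic rule on the closed simplex and the logarithmic rule on the open simplex. No quasiconcavity is assumed.

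Write $a_i(q)=-\nabla S_i(q)$. An interior point is \emph{regular} if it has a neighborhood on which every subfamily of the $a_i$ has constant rank, and on which any two of the $a_i$ agree either everywhere or nowhere. Ranks, and the indicators of $a_i\ne a_j$, are lower semicontinuous and take finitely many values. Hence the regular points form a dense open subset of the interior. At a regular point the $a_i$ span $\R^d$. Otherwise the constant rank theorem would make $S$ constant along a curve, contrary to strict properness.

For smooth rules, the covering bound also holds for the angle measured at the starting point.

\begin{theorem}\label{thm:start}
Let $S$ be smooth, let $p$ be regular, and let $0<\epsilon<\rho(n,d)$. There are a start $r$, a budget $0<b<\epsilon$, and an optimal report $q$ for $(p,r,b)$, such that
\[
0<|q-r|<\epsilon|p-r|\qquad\text{and}\qquad\angle(q-r,\,p-r)>\rho(n,d)-\epsilon .
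\]
\end{theorem}
\begin{proof}
Outcomes with equal gradients at $p$ have scores that differ by a constant near $p$. Choose one representative of each such group. Properness gives $\sum_i\hat p_ia_i(p)=0$. As the $a_i(p)$ span $\R^d$, it follows that $\max_ia_i(p)\cdot v>0$ for every $v\ne0$.

For each representative $i$ with $a_i(p)\ne0$, and for small $t>0$, let $q_i(t)$ maximize $f_p$ over the compact set
\[
C_i(t)=\{q\in F(p,1): S_i(q)\ge S_i(p)+t\}.
\]
This set omits $p$, but contains points that tend to $p$ as $t\to0$. By compactness and strict properness, $q_i(t)\to p$. Let $u_i$ be a limit point of the directions of $p-q_i(t)$ as $t\to0$.

The unit vectors at angle greater than $\rho(n,d)-\epsilon$ from all the $u_i$ form a nonempty open subset of the sphere. Choose $v$ in this set such that exactly one representative $i$ maximizes $a_i(p)\cdot v$. We can then fix an interior point $q=q_i(t)$, close to $p$, such that $\nb(p,q)<1$ and $\angle(v,p-q)>\rho(n,d)-\epsilon$, and such that $a_i(q)\cdot v$ is positive and exceeds $a_j(q)\cdot v$ for every other representative $j$.

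Put $r=q-\tau v$ and $b=\nb(r,q)$. For every $j$ we have $S_j(r)-S_j(q)=\tau\,a_j(q)\cdot v+o(\tau)$. For small $\tau>0$, therefore, $b=S_i(r)-S_i(q)>0$ and $\nb(p,r)+b\le1$. These two facts imply $q\in F(r,b)\subseteq C_i(t)$, so $q$ is optimal for $(p,r,b)$. The required inequalities hold once $\tau$ is small enough.
\end{proof}

For three outcomes, Fortnow and Sami found an open set of beliefs that all lead to the same report, and asked about higher dimensions~\cite[Theorem 7]{FS}. For unrestricted beliefs in cost-function markets, such sets can be read off from the optimality conditions of~\cite{DDHP}. We show that they occur for smooth rules on general families.

\begin{theorem}\label{thm:pool}
Let $S$ be smooth. For every $r$ in a dense open subset of the interior of $Q$, and every sufficiently small $b>0$, there is a nonempty open subset of $\R^d$ consisting of beliefs that all have the same set of optimal reports from $r$ with budget $b$.
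\end{theorem}
\begin{proof}
A \emph{wall} at a regular point $q$ is a proper subspace spanned by some, possibly none, of the $a_i(q)$. Walls vary continuously with $q$, because ranks are locally constant. Call a pair $(p,q)$ \emph{generic} if $p$ is interior, $q$ is regular, and $\nabla f_p(q)$ lies in no wall at $q$. This is an open condition.

The points $r$ that occur in a generic pair $(p,r)$ are dense in the interior. To see this, take a regular $p$, a vector $w$ in no wall at $p$, and a small closed ball around $p$, consisting of regular points, on which $w$ avoids all walls. For small $t>0$, strict properness forces $f_p(q)-t\,w\cdot q$ to attain its maximum over the ball at an interior point $r$. Then $\nabla f_p(r)=tw$, so $(p,r)$ is generic.

Fix a generic pair $(p,r)$. Choose open sets $N\ni p$ and $V\ni r$ such that all pairs in $N\times V$ are generic and all ranks are constant on $V$. By the inverse function theorem, we may also assume that any $d$ scores with independent gradients determine the point of $V$. As $b\to0$, the compact sets $F(r,b)$ decrease to $\{q:S(q)\ge S(r)\}=\{r\}$. Hence $F(r,b)\subseteq V$ for small $b$.

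Let $q$ be optimal for $(p',r,b)$, where $p'\in N$, and let $Z=\{i:S_i(q)=S_i(r)-b\}$. The points near $q$ with the same scores on $Z$ are affordable. By the constant rank theorem they form a manifold, whose normal space at $q$ is spanned by the $a_i(q)$ with $i\in Z$. Optimality puts $\nabla f_{p'}(q)$ in this space, which is therefore all of $\R^d$. So $q$ is determined by $d$ of the equations $S_i(q)=S_i(r)-b$. It follows that at most $\binom nd$ reports are ever optimal for beliefs in $N$.

Choose a belief in $N$ with the fewest optimal reports. By continuity, a candidate that is not optimal for this belief is not optimal for nearby beliefs either. By minimality, nearby beliefs have exactly the same optimal reports.
\end{proof}

We turn to weaker assumptions. A market might record more than its price, so that there are many ways to trade to the same forecast. A \emph{market with hidden state} consists of an arbitrary set $X$ of states, a score $S:X\to\R^n$, and a map $\price:X\to\R^d$. Budgets and optimal trades are defined as before, with states in place of reports. The market is \emph{proper} on a set $U$ of beliefs if, for each $p\in U$, there are states of price $p$, and these are exactly the maximizers of $\hat p\cdot S$.

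Section~\ref{sec:mechanism} will show that hidden state can reduce the deflection greatly. Even so, it cannot make every agent advance in a straight line.

\begin{theorem}\label{thm:hidden}
Consider a market with hidden state and finitely many outcomes that is proper on a nonempty open set $U\subseteq\R^d$ of positive beliefs, with $d\ge2$. There are a start $y\in X$, a belief $p\in U\setminus\{\price(y)\}$ and a budget $b>0$ such that either no state is optimal, or some optimal state has its price outside the half-open segment $(\price(y),p]$.
\end{theorem}
\begin{proof}
Suppose otherwise. Fix a state $y$ of price $r\in U$, and normalize $S(y)=0$. A state $x$ affordable from $y$ with budget $b$ has $S(x)\ge-b\one$ and $\hat r\cdot S(x)\le0$. Hence $\|S(x)\|_\infty\le b/\min_i\hat r_i$.

Choose $p_1,p_2,\ldots\in U\setminus\{r\}$ on distinct lines through $r$. States of price $p_l$ attain the maximum of $\hat p_l\cdot S$, which is positive. We can therefore choose budgets $b_l\to0$ such that no state of price $p_l$ is affordable with budget $b_l$. Let $x_l$ be optimal for $(p_l,y,b_l)$. Its price lies strictly between $r$ and $p_l$. Properness at $r$ gives $m_l:=\nb(y,x_l)>0$.

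The vectors $s_l=S(x_l)+m_l\one$ are nonnegative and tend to zero. Pass to a subsequence in which they all have the same zero coordinates. Then $s_l\le s_1$ and $m_l<m_1$ for some $l>1$. From $x_l$, with budget $m_1-m_l$, the affordable states are those with $S(x)\ge s_l-m_1\one$. They include $x_1$, and all of them are affordable from $y$ with budget $b_1$. So $x_1$ is also optimal for the belief $p_1$ from the start $x_l$. This places $\price(x_l)$ on the line through $\price(x_1)$ and $p_1$. That is the line through $r$ and $p_1$, which contradicts the choice of $p_l$.
\end{proof}

\section{A mechanism with straight budget-limited trades}\label{sec:mechanism}
Theorem~\ref{thm:main} traces the deflection to a shortage of outcomes. A market maker can create more of them by tossing coins.

Suppose that there are $k$ real outcomes, with associated vectors $\phi_1,\dots,\phi_k\in\R^d$, and that a forecast is the expected value of this vector. Let $Q$ be the convex hull of the $\phi_i$. We assume that $Q$ has nonempty interior, that interior beliefs are positive, and that the diameter of $Q$ is $D$. This covers all the examples in the introduction.

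A \emph{randomized rule with $n$ cases} divides the joint results of the real event and the coins into $n$ events, each of positive probability under interior beliefs, and pays according to the event that occurs. It is a scoring rule in our sense, with the cases as its outcomes.

We also consider \emph{side bets}. These form a linear space $L$ of payoff vectors that have expectation zero under every belief in the family. An agent may add any of them to her trade, and a report is affordable if some side bet keeps her loss within her budget. The accumulated side bets are an example of hidden state. Let $W$ be the polytope of probability vectors orthogonal to $L$. By Farkas' lemma, for any vector $z$ of losses,
\begin{equation}\label{eq:farkas}
z-\ell\le b\one\ \text{ for some }\ell\in L\quad\Longleftrightarrow\quad w\cdot z\le b\ \text{ for all }w\in W .
\end{equation}

Choose vectors $u_1,\dots,u_m\in\R^d$, which we call tickets, and a positive distribution $w^0$ on them with $\sum_jw^0_ju_j=0$. Choose also $\eta\in(0,1)$ and $M>0$. The \emph{Lottery Scoring Rule} works as follows:
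\begin{enumerate}
\item Agents replace the current forecast in turn. Each will receive the score of her report minus the score of the preceding one.
\item With probability $1-\eta$, the market settles on the real outcome $i$, and a report $q$ scores $-|q-\phi_i|^2$.
\item With probability $\eta$, a ticket $j$ is drawn from $w^0$, and a report $q$ scores $-M\,u_j\cdot q$.
\end{enumerate}
The coins are independent of the event and are tossed after trading ends. There are $k+m$ cases. The tickets contribute nothing in expectation, so the rule is strictly proper, and an agent seeks the affordable report nearest to her belief.

Side bets for this rule, if any, pay only on the tickets. We thus regard $L$ as a subspace of $\R^m$ orthogonal to $w^0$, and $W$ as a set of distributions on tickets. Define $K=\{\sum_jw_ju_j:w\in W\}$. Without side bets, $K$ is the convex hull of the tickets.

\begin{lemma}\label{lem:lottery}
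Let $0<\theta<\pi/2$. If $(\cos\theta)B\subseteq K\subseteq B$ and $M=2D/\cos\theta$, then the Lottery Scoring Rule has $\delta(p)\le\theta$ for every $p\in Q$.
\end{lemma}
\begin{proof}
Let $v=q-r$ and $h(v)=\max_{a\in K}a\cdot v$. By~(\ref{eq:farkas}), the losses on the tickets can be covered exactly when $Mh(v)\le b$. The loss on a real outcome is at most $2D|v|\le Mh(v)$, so it imposes no further constraint. The optimal report is thus the projection $q$ of $p$ onto the compact convex set $\{q\in Q:h(q-r)\le b/M\}$.

The budget constraint is strict at $r$. The optimality conditions therefore give $p-q=\lambda a+c$, where $\lambda\ge0$, the point $a\in K$ satisfies $a\cdot v=h(v)$, and $c$ is in the normal cone of $Q$ at $q$. Since $p$ and $r$ belong to $Q$, we have $c\cdot(p-q)\le0$ and $c\cdot v\ge0$. The first inequality gives $|p-q|^2\le\lambda\,a\cdot(p-q)$, and so $|p-q|\le\lambda$. The second gives
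\[
(p-q)\cdot v\ \ge\ \lambda h(v)\ \ge\ |p-q|\,|v|\cos\theta ,
\]
as required.
\end{proof}

Let $N_d(\theta)$ be the least number of caps of radius $\theta$ that cover the unit sphere of $\R^d$. For fixed $d$, it is of order $\theta^{-(d-1)}$.

\begin{theorem}\label{thm:lottery}
In the setting of this section, consider the goal that $\delta(p)\le\theta$ for all $p\in Q$.
\begin{enumerate}
\item Without side bets, for $0<\theta<\pi/2$: every randomized rule that meets the goal has at least $N_d(\theta)$ cases, and $N_d(\theta)+k$ cases suffice.
\item With side bets, for $0<\theta\le\pi/4$: every randomized rule that meets the goal has at least $1+(d-1)\log_2(1/\sin\theta)$ cases, and $O(d\log(1/\theta))+k$ cases suffice.
\item With a ticket drawn uniformly from the unit sphere, $M=2D$ and no side bets, the Lottery Scoring Rule is budget-constrained truthful, and the market maker loses at most $2D^2$.
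\end{enumerate}
The constructions work for every $\eta\in(0,1)$.
\end{theorem}
\begin{proof}
(1): The lower bound is Theorem~\ref{thm:main}. For the upper bound, take the centers of a covering as tickets. Their convex hull contains $(\cos\theta)B$, so the origin is a mixture of all of them with positive weights $w^0$. Now apply Lemma~\ref{lem:lottery}.

(2): Consider a rule $S$ with $n$ cases and side bets $L\subseteq\R^n$. A vertex of $W$ is determined by its support, so $W$ has vertices $w^1,\dots,w^N$ with $N\le2^n$. Each $\hat p$ lies in $W$, and is a mixture of these vertices. A positive $\hat p$ lies in the relative interior of $W$, so its mixture can be chosen with all weights positive. Treat the vertices as outcomes, with scores $w^j\cdot S$ and with the mixture weights as beliefs. Expected scores are unchanged. By~(\ref{eq:farkas}), this new rule has, without side bets, the same affordable sets as the old one. Theorem~\ref{thm:main} and~(\ref{eq:cover}) give $2^n\ge N\ge2/\sin^{d-1}\theta$.

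For the upper bound we use the following theorem of Ben-Tal and Nemirovski~\cite{BTN}. For $0<\epsilon\le1/2$, there is a polyhedron with $O(d\log(1/\epsilon))$ variables and inequalities whose projection to $\R^d$ lies between $B$ and $(1+\epsilon)B$. Take $\epsilon=1/\cos\theta-1\in[\theta^2/2,1/2]$, intersect the polyhedron with a box large enough to preserve its projection, and rescale. We obtain a polytope $P$ with $m=O(d\log(1/\theta))$ facets and a linear image $K$ of $P$ with $(\cos\theta)B\subseteq K\subseteq B$.

Within the affine hull of $P$, the facet normals satisfy a linear relation with positive coefficients. We can thus scale the $m$ facet inequalities so that their slacks always sum to one. The slack map then identifies the affine hull of $P$ with an affine subspace $A\subseteq\{w\in\R^m:\sum_jw_j=1\}$, and identifies $P$ with the nonnegative part of $A$. Let $L$ consist of the vectors orthogonal to every point of $A$. Then $W$ is exactly this copy of $P$. Since $0\notin A$, the affine map from $W$ onto $K$ extends to a linear map $w\mapsto\sum_jw_ju_j$, which defines the tickets. The origin is interior to $K$, so it is the image of a relative interior point of $P$. The slack vector of that point is positive, and serves as $w^0$. Lemma~\ref{lem:lottery} now applies.

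(3): The uniform ticket has mean zero, so expected scores are as before. The largest loss over the tickets is $2D|q-r|$, and no real outcome costs more. Thus $F(r,b)$ is the intersection of $Q$ with the ball of radius $b/(2D)$ about $r$. For $p\ne r$, the optimal report is
\[
r+\min\Bigl\{1,\frac{b}{2D|p-r|}\Bigr\}(p-r),
\]
the farthest affordable point of the segment from $r$ to $p$. The payments to successive agents telescope to a single score difference, which is at most $2D^2$.
\end{proof}

Fortnow and Sami obtain straight moves with a mechanism that asks each agent to declare and deposit her budget. They note that borrowing against the trade could undermine this~\cite[Sections 5 and 6]{FS}. The rule in part (3) needs no declaration. An agent who stops short of her belief has a worst-case loss equal to her entire budget.

\section{Discussion}\label{sec:discussion}
\paragraph{Other coordinates}
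Since the family in Theorem~\ref{thm:main} is arbitrary, the same lower bound holds after any change of coordinates on the forecasts. For example, one may measure straight lines, angles and null sets in log-odds.

\paragraph{Cost-function markets}
The proof of Theorem~\ref{thm:main} also applies to a proper market with hidden state if, for almost every belief $p$, all states of price $p$ have the same score vector. Restrict $E$ to such beliefs, and represent each by one of its states. Properness replaces Lemma~\ref{lem:stable}(a), and the remaining steps use only that a state of price $p$ has score $S(p)$. The condition holds for a bounded-loss market with a convex differentiable cost function $C$, when the payoff vectors of the outcomes affinely span $\R^d$. Indeed, the states of an interior price $p$ are the subgradients at $p$ of the conjugate $C^*$, and a finite convex function is differentiable almost everywhere. Theorem~\ref{thm:lottery}(2) shows that some such condition is needed for the covering bound.

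\paragraph{Limitations and directions for future work}
The deflection is a worst case over starts, budgets and ties among optimal reports; we do not bound the error of a typical trade. Theorem~\ref{thm:sharp} gives optimality over all families and for the two families of~\cite{FS}, but a particular family may force a larger angle. We have proved the bound on the angle at the starting point only for smooth rules. For general markets with hidden state we have only the qualitative Theorem~\ref{thm:hidden}, and it would be interesting to know whether the logarithmic lower bound for side bets extends to them.

The Lottery Scoring Rule has costs as well. Agents must reserve money for an artificial risk, and so move less far with a given budget. A constrained trade reveals the direction of a belief but not its distance. With side bets, the market maker's worst-case loss can grow with the number of trades. Finding the best tradeoff between deflection and distance moved is a natural next question.

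\begin{thebibliography}{10}
\bibitem{AKLS} J.~Abernethy, S.~Kutty, S.~Lahaie and R.~Sami. Information aggregation in exponential family markets. In \emph{ACM Conference on Economics and Computation}, 2014. arXiv:1402.5458.
\bibitem{Allen} F.~Allen. Discovering personal probabilities when utility functions are unknown. \emph{Management Science} 33(4):542--544, 1987.
\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research} 26(2):193--205, 2001.
\bibitem{BCMX} S.~Bhattacharya, V.~Conitzer, K.~Munagala and L.~Xia. Incentive compatible budget elicitation in multi-unit auctions. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2010.
\bibitem{DDHP} N.~Devanur, M.~Dud\'ik, Z.~Huang and D.~M.~Pennock. Budget constraints in prediction markets. In \emph{Uncertainty in Artificial Intelligence}, 2015. arXiv:1510.02045.
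\bibitem{FS} L.~Fortnow and R.~Sami. Multi-outcome and multidimensional market scoring rules. Manuscript, 2012. arXiv:1202.1712.
\bibitem{FW} R.~Frongillo and B.~Waggoner. An axiomatic study of scoring rule markets. In \emph{Innovations in Theoretical Computer Science}, 2018. arXiv:1709.10065.
\bibitem{Hanson} R.~Hanson. Combinatorial information market design. \emph{Information Systems Frontiers} 5(1):107--119, 2003.
\bibitem{Yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43(3):441--466, 1991.
\end{thebibliography}
\end{document}
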